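\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem*{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dq}{\textsf{DualQuery}}
\newcommand{\dqrs}{\textsf{DQRS}}
\newcommand{\dqds}{\textsf{DQDS}}
\newcommand{\mwem}{\textsf{MWEM}}

\begin{document}

\title{The Limits of Sample Reuse for Private Synthetic Data Release}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The \dq{} algorithm for private synthetic data spends its whole privacy budget on one step: describing a changing distribution over queries to an optimization oracle. By recycling samples between rounds, \citet{VTBSW20} lowered the cost of this step, in concentrated differential privacy, from order $\alpha^{-6}$ to order $\alpha^{-5}$ at accuracy $\alpha$. We determine how much more can be saved. For $n$ records of dimension $d$, $k$ queries, and oracle responses within $\xi$ of optimal, the least possible cost is $\xi d\log^3 k/(\alpha^5n^2)$, up to a factor $O(\log^2(2/\xi))$. The lower bound covers every mechanism for the step, whether or not it uses samples, and extends to approximate differential privacy. At $\xi=1$, where nothing is assumed about the responses, it shows that rejection sampling is optimal up to a constant factor. At $\xi=\Theta(\alpha)$, a new sampler reaches the optimal exponent $\alpha^{-4}$. The saving arises because multiplicative weights, when played against best responses, moves on average only as fast as a random walk.
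\end{abstract}

\section{Introduction}

Organizations that hold personal records are often asked to publish many statistics about them. Differential privacy \citep{DMNS06} limits what such a publication can reveal about any one person. We consider a dataset $D$ of $n$ records from $\cX=\{0,1\}^d$ and a class $\cQ$ of $k$ statistical queries. The aim is to release \emph{synthetic data}, that is, a new dataset on which every query in $\cQ$ has the same value as on $D$ up to an error $\alpha$.

Private multiplicative weights and its variant \mwem{} \citep{HR10,HLM12} achieve nearly optimal error, but they store a weight for each of the $2^d$ possible records. \dq{} \citep{GGHRW14} runs multiplicative weights (MW) over the queries instead. In each round it samples queries from the MW distribution and asks an optimization oracle, such as an integer program solver, for a record that scores well on the sample. The oracle sees only the samples, so privacy does not depend on its behavior.

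\citet{VTBSW20} noticed that consecutive MW distributions are close, so that most samples can be carried into the next round by rejection sampling. Their algorithm \dqrs{} improves the error of \dq{} from order $n^{-1/3}$ to order $n^{-2/5}$. This falls short of the $n^{-1/2}$ rate of \mwem{}. We ask whether a better way of reusing earlier rounds can close the gap.

\paragraph{Overview of our results.}
We isolate the task that the samples perform. A \emph{tracker} observes the records chosen so far and privately estimates the score of every record against the current MW distribution. It may use any method and any amount of computation. It must always be private, but it need only be accurate while the chosen records are within $\xi$ of best responses. Let $\rho$ be the smallest parameter of zero-concentrated differential privacy (zCDP) that a tracker can achieve for worst-case queries. For all $\xi$ between $\Theta(\alpha)$ and $1$, and under the size conditions of Theorem~\ref{thm:lower}, we prove
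\[
\Omega\left(\frac{\xi\, d\log^3k}{\alpha^5n^2}\right)\le\rho\le
O\left(\frac{\xi\, d\log^3k}{\alpha^5n^2}\cdot\log^2\frac2\xi\right).
\]

The sampling step of \dqrs{} makes no use of how the records are chosen, so it belongs to the case $\xi=1$. There our lower bound matches its cost in all of $d$, $k$, $\alpha$ and $n$. Under $(\eps,\delta)$-differential privacy it also matches the dependence on $\eps$ and $\delta$. Any improvement to this step must therefore exploit the quality of the oracle's responses.

Our upper bound does so. In $m$ rounds, an arbitrary sequence of records can move the MW distribution a distance of about $\alpha m$. A sequence of $O(\alpha)$-best responses can move it only about $\alpha\sqrt m$ on average. We sample the \emph{change} in the distribution over each dyadic interval of rounds, and reuse these samples in later rounds. The resulting algorithm, \dqds{}, keeps the dynamics and the $O(\log k/\alpha^2)$ oracle calls of \dq{}, and has error
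\[
\alpha=\widetilde O\left(\frac{d^{1/4}\log^{3/4}k\,\log^{1/4}(1/\delta)}{n^{1/2}\eps^{1/2}}\right).
\]
The exponents of $d$ and $n$ are those of \mwem{}. The exponent of $\log k$ is larger, and our lower bound shows that no tracker can reduce it.

\begin{table}[h]
\caption{Privacy cost comparison}
\begin{center}
\begin{tabular}{lll}
\toprule
Method & Assumption on the responses & $n^2\rho$\\
\midrule
\dq{} & none & $O(d\log^3k/\alpha^6)$\\
\dqrs{} & none & $O(d\log^3k/\alpha^5)$\\
Every tracker (Theorem~\ref{thm:lower}) & none & $\Omega(d\log^3k/\alpha^5)$\\
\midrule
\dqds{} (Theorem~\ref{thm:upper}) & within $\Theta(\alpha)$ of best & $O(d\log^3k\,\log^2(2/\alpha)/\alpha^4)$\\
Every tracker (Theorem~\ref{thm:lower}) & within $\Theta(\alpha)$ of best & $\Omega(d\log^3k/\alpha^4)$\\
\midrule
\mwem{} (time exponential in $d$) & not applicable & $O(d\log^2k/\alpha^4)$\\
\bottomrule
\end{tabular}
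\end{center}
Costs are in $\rho$-zCDP with $\rho\le1$, at constant failure probability, in the range of Theorem~\ref{thm:lower}.
\end{table}

\subsection{Additional related work}

The game view of query release is due to \citet{HRU13}. Boosting for queries \citep{DRV10} also reweights queries and reaches an $n^{-1/2}$ rate, using different dynamics that call a full synopsis generator in each round. The projection mechanism \citep{NTZ13} reaches that rate for average error. Recently, \citet{GGKKKM26} gave fixed-parameter algorithms for workloads of small treewidth, and \citet{HCL26} accelerated the selection step of \mwem{}. None of these works bounds the cost of following the \dq{} dynamics. Lower bounds for query release itself \citep{BUV18,LT25} cannot imply ours, because our bounds exceed the cost of \mwem{}.

Carrying an MW sample across rounds goes back to the shrinking dartboard algorithm \citep{GVW10}, which has private versions for online learning \citep{AFKT23,AKLT24}. The closest lower bound we know is that of \citet{AKLT24}. It concerns regret, with new private data in each round, and applies to a family of algorithms that switch rarely. In our setting the dataset is fixed and the mechanism is unrestricted.

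We borrow several techniques. Work on parallel boosting \citep{LWY24,CHL24} exploits the fact that boosting distributions can be kept close for many rounds, and is the nearest precedent for Lemma~\ref{lem:move}. Sampling from the difference of two iterates is a variance reduction technique of \citet{CJST19}. Dyadic decompositions come from private counting \citep{DNPR10,CSS11}, and \citet{AFKT21} used them for private variance reduction. The padding in our sampler plays the role of the forced rejections in \dqrs{}. Our lower bound uses the mutual information method of \citet{BS16}. Its extension to approximate privacy repeats rows as in \citet{SU16}, and uses strong data processing as \citet{FKL25} do for memorization.

\section{Preliminaries}

Two datasets in $\cX^n$ are \emph{neighbors} if they differ in one record. Divergences and mutual information are measured in nats. All constants hidden by $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

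\begin{definition}[DP and zCDP \citep{DMNS06,BS16}]
A mechanism $\cM$ is $(\eps,\delta)$-DP if $\Pr[\cM(D)\in S]\le e^\eps\Pr[\cM(D')\in S]+\delta$ for all neighbors $D,D'$ and all events $S$. We write $\eps$-DP when $\delta=0$. The mechanism is $\rho$-zCDP if, for all neighbors and all $\lambda>1$, the R\'enyi divergence of order $\lambda$ between $\cM(D)$ and $\cM(D')$ is at most $\rho\lambda$.
\end{definition}

\begin{lemma}[Standard facts, see \citealp{BS16}]\label{lem:facts}
\leavevmode
\begin{enumerate}
\item $\eps$-DP implies $(\eps^2/2)$-zCDP, and $\rho$-zCDP implies $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP.
\item Adding Gaussian noise of variance $v$ to a statistic of sensitivity $s$ is $(s^2/2v)$-zCDP.
\item An adaptive composition of $N$ mechanisms, each $\rho$-zCDP, is $N\rho$-zCDP.
\item On datasets that differ in $g$ records, the outputs of a $\rho$-zCDP mechanism have KL divergence at most $g^2\rho$. Those of an $(\eps,\delta)$-DP mechanism satisfy the DP inequality with parameters $(g\eps,\,ge^{g\eps}\delta)$.
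\end{enumerate}
\end{lemma}

The next lemma is the decay of relative entropy along the Ornstein--Uhlenbeck semigroup \citep[Chapter~5]{BGL14}, applied to the law of $Y$ given $\Pi$.

\begin{lemma}[Gaussian strong data processing]\label{lem:sdpi}
Let $(\theta_i,Y_i)$, $i\le N$, be independent jointly Gaussian pairs, each with correlation $c$. If $\theta\to Y\to\Pi$ is a Markov chain, then $I(\theta;\Pi)\le c^2I(Y;\Pi)$.
\end{lemma}

\begin{definition}[Queries and oracle]
A statistical query is a function $q:\cX\to[0,1]$, and $q(D)$ is its average over the records of $D$. An \emph{optimization oracle with error $\eta$} takes a nonnegative weighted sum of queries from $\cQ$ and returns a record that maximizes it to within $\eta$.
\end{definition}

We treat $\cQ$ as a list of $k\ge2$ queries. As in prior work, it is closed under negation: the map $q\mapsto1-q$ permutes the list.

\section{Query Release Game}

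A data player chooses a record $x$, a query player chooses a query $q$, and the first pays the second $A(x,q)=q(D)-q(x)$. For a distribution $Q$ on $\cQ$, write $A(x,Q)=\E_{q\sim Q}A(x,q)$. Fix a step size $\eta\in(0,1/2]$ and set
\[
T=\lceil \ln k/\eta^2\rceil,\qquad \tau=\eta T=\Theta(\ln k/\eta).
\]
In round $t=0,\dots,T-1$ of the \emph{dual dynamics}, the query player's distribution is
\[
Q^t(q)\propto\exp\Big(\eta\sum_{i<t}A(x^i,q)\Big),
\]
and the data player makes a move $x^t\in\cX$. The \emph{score} of a record is $u_t(x)=\E_{q\sim Q^t}\,q(x)$. The move is a \emph{$\xi$-best response} if $u_t(x^t)\ge\max_xu_t(x)-\xi$. Every move is a $1$-best response.

We record the usual MW analysis in a form that we need later. Put
\[
\Phi_t=\ln\Big(\frac1k\sum_{q\in\cQ}\exp\Big(\eta\sum_{i<t}A(x^i,q)\Big)\Big),\qquad w_t=-\min_xA(x,Q^t).
\]

\begin{lemma}\label{lem:potential}
We have $\Phi_0=w_0=0$ and $\Phi_t,w_t\ge0$. If $x^t$ is a $\xi$-best response, then
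\[
\Phi_{t+1}-\Phi_t\le\eta(\xi+\eta/2-w_t).
\]
If all moves are $\xi$-best responses, then $\widehat D=(x^0,\dots,x^{T-1})$ has error at most $\xi+3\eta/2$ on every query.
\end{lemma}
\begin{proof}
Negating $q$ changes the sign of $A(x,q)$. This gives $w_0=0$, and $\Phi_t\ge0$ by Jensen's inequality. The average of $A(x,Q^t)$ over $x\in D$ is zero, so $w_t\ge0$. Hoeffding's lemma gives $\Phi_{t+1}-\Phi_t\le\eta A(x^t,Q^t)+\eta^2/2$, and $A(x^t,Q^t)\le\xi-w_t$. Finally, each $q$ satisfies $\tau(q(D)-q(\widehat D))\le\Phi_T+\ln k\le\tau(\xi+\eta/2)+\tau\eta$, and so does its negation.
\end{proof}

\subsection{Private Tracking}

The scores depend on $D$, so the data player can be shown only private estimates of them.

\begin{definition}[Tracker]
A \emph{tracker} is an interactive mechanism that holds $D$. In round $t$ it outputs a function $\widehat u_t:\cX\to\mathbb R$ and then receives $x^t$.
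\begin{itemize}
\item It is \emph{$(\xi,\beta)$-accurate} if, for every $D$ and every data player, the following holds with probability at least $1-\beta$. For every $t$ such that $x^0,\dots,x^{t-1}$ are $\xi$-best responses, $\max_x|\widehat u_t(x)-u_t(x)|\le\eta$.
\item It is $\rho$-zCDP, or $(\eps,\delta)$-DP, if its transcript has that property for every data player that sees only the tracker's outputs.
\end{itemize}
\end{definition}

An exact maximizer of an accurate $\widehat u_t$ is a $2\eta$-best response, so we consider $2\eta\le\xi\le1$. The analyses of \dq{} and \dqrs{} rest on this accuracy guarantee, with $\eta=\alpha/4$ and with $\widehat u_t$ the average of the current sample of queries.

\section{Lower Bound for the Dual Framework}\label{sec:lower}

\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ with the following property. Let $2\eta\le\xi\le1$, and suppose that
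\[
\ln k\ge C,\qquad k\ge dT,\qquad d\ge C\ln T,\qquad \eta^2\ln(dT)\le1/C.
\]
\begin{enumerate}
\item[(a)] Let $n\ge\tau$. There is a class of $k$ queries on $\{0,1\}^d$ for which every $(\xi,1/3)$-accurate $\rho$-zCDP tracker has
\[
\rho=\Omega\left(\min\left\{d,\ \frac{\xi\,d\ln^3k}{\eta^5n^2}\right\}\right).
\]
\item[(b)] Let $\eps\le1$, $e^{-d/C}\le\delta\le(\eps/d)^3$ and $n\ge\tau\ln(1/\delta)/\eps$. There is a class of $k$ queries on $\{0,1\}^d$ for which a $(\xi,1/3)$-accurate $(\eps,\delta)$-DP tracker exists only if
\[
n=\Omega\left(\frac{\sqrt{\xi\,d\ln(1/\delta)}\,\ln^{3/2}k}{\eta^{5/2}\,\eps}\right).
\]
\end{enumerate}
Both statements hold even if privacy and accuracy are required against only one fixed sequence of moves, which the tracker knows in advance.
\end{theorem}

\citet{VTBSW20} show that \dqrs{} has $\rho=O(\log(|\cX|T/\beta)\log^3k/(\alpha^5n^2))$. Their rejection sampling lemmas apply to any fixed sequence of moves. Taking $\xi=1$ and $\eta=\alpha/4$ gives the following.

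\begin{corollary}[\dqrs{} Optimality]
In the range of Theorem~\ref{thm:lower}, with $\rho\le1$ and constant failure probability, the sampling step of \dqrs{} has optimal sample complexity up to a constant factor among trackers for arbitrary sequences of moves. This holds under both zCDP and $(\eps,\delta)$-DP.
\end{corollary}

The idea is to split the queries into $L=\Theta(\xi\tau)$ blocks and let the moves push the MW mass through the blocks in turn. Late in the run, a change of order $\eta/\tau$ in the query values changes the scores by order $\eta$. Each block therefore forces the tracker to reveal $\Omega(d)$ bits about $D$ at this fine resolution. A Hadamard matrix lets each individual affect all the blocks, so that these disclosures add up.

\paragraph{Parameters.}
Let $d_0=\lfloor d/2\rfloor$ and $H=\xi\tau/40$. Let $L$ be the largest power of two with $L\le\xi\tau/4000$. It exists because $\xi\tau\ge2\ln k$, and it satisfies $H\ge100L$. Let $M\in\{\pm1\}^{L\times L}$ be a Hadamard matrix, so that $M/\sqrt L$ is orthogonal. Set
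\[
r_0=\frac{54\,\eta n}{\tau\sqrt L}.
\]
For part (a), take $g=\lceil r_0\rceil$ and $m=1$. For part (b), take $g=\lfloor\ln(1/\delta)/(3\eps)\rfloor$ and $m=\lceil r_0/g\rceil$. In both cases $mg\ge r_0$. Also $mgL\le n$, because $r_0L\le n/2$ and the hypothesis on $n$ gives $(mg-r_0)L\le n/2$.

\paragraph{The dataset.}
Let $\theta,G^1,\dots,G^m$ be independent $L\times d_0$ matrices of independent standard Gaussians. Put $X^l=\theta+G^l$, and let $z^l_j\in\{\pm1\}^{d_0}$ be the signs of row $j$ of $X^l$. For each $j\in[L]$ and $l\in[m]$, the dataset contains $g$ copies of a \emph{data record} named $(j,z^l_j)$. Its other $n-mgL$ records are \emph{neutral}. Define
\[
Z_j=\frac1m\sum_{l=1}^m z_j^l,\qquad y=\frac{MZ}{\sqrt L},
\]
where $Z$ has rows $Z_j$. We write $y_b$ for row $b$ of $y$.

The entries of $Z$ are i.i.d., symmetric and in $[-1,1]$. Their conditional means given $\theta$ are uniform on $[-1,1]$, so their variance is at least $1/3$. Hence each $y_{bi}$ is $1$-subgaussian, with $\E y_{bi}^2\ge1/3$ and $\E y_{bi}^4\le3$. By H\"older's inequality, the common value $\mu=\E|y_{bi}|$ is at least $1/9$. Put
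\[
a=\frac{3\eta}{\mu}\le27\eta,\qquad \kappa=\frac{2an}{\tau mg\sqrt L}\le1.
\]

\paragraph{The moves.}
For $b\in[L]$ define the height profile $h^{(b)}(b')=H-10|b-b'|\in[0,H]$. A \emph{steering record} is named by a function $\varphi:[L]\to[-\xi/20,\xi/20]$. Let $t_1=\lceil0.9T\rceil$ and $p=\lceil200/(\xi\eta)\rceil$. The data player plays
\begin{itemize}
\item $\varphi=h^{(1)}/(\eta t_1)$ for the first $t_1$ rounds;
\item $\varphi=(h^{(b+1)}-h^{(b)})/(\eta p)$ for $p$ rounds, for each $b=1,\dots,L-1$ in turn;
\item $\varphi=0$ in the remaining rounds.
\end{itemize}
All of these functions have the required range. Let $h_t$ be $\eta$ times the sum of the functions played before round $t$, and let $t_b=t_1+(b-1)p$. Then $h_{t_b}=h^{(b)}$. Since $Lp\le0.06T$, we have $0.9T\le t_b<T$.

\paragraph{The queries.}
The domain contains all data records $(j,z)$, the steering records above, and a \emph{probe record} for each $z\in\{\pm1\}^{d_0}$. These fit in $\{0,1\}^d$ with room to spare, since $d\ge C\ln T$. All remaining points are neutral. For $b\in[L]$, $i\in[d_0]$ and $\sigma,s\in\{\pm1\}$, let
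\[
q_{b,i,\sigma,s}(x)=\frac12+
\begin{cases}
\sigma\kappa M_{bj}z_i/2&\text{if $x$ is the data record }(j,z),\\
\sigma z_i/2&\text{if $x$ is the probe record }z,\\
-s\,\varphi(b)&\text{if $x$ is the steering record }\varphi,\\
0&\text{if $x$ is neutral.}
\end{cases}
\]
Negation flips both $\sigma$ and $s$. The class $\cQ$ has $\lfloor k/(4Ld_0)\rfloor\ge1$ copies of each of these queries, and is padded to size $k$ with fewer than $4Ld_0$ copies of the constant $1/2$.\footnote{To make the copies distinct, give them different values on one unused record, within $\xi/20$ of $1/2$ and consistent with negation. The proofs are unchanged.}

\medskip
Call $Z$ \emph{typical} if $a|y_{bi}|\le1/10$ for all $b,i$, and $0.99\mu d_0\le\|y_b\|_1\le1.01\mu d_0$ for all $b$. Let $\Pi$ denote the tracker's transcript. Theorem~\ref{thm:lower} follows by comparing the last two of the following lemmas. All proofs are in Appendix~\ref{app:lower}.

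\begin{lemma}[Scores]\label{lem:scores}
The matrix $Z$ is typical with probability at least $0.9$. If it is typical, then every move is a $\xi$-best response, and for every $b$ and every probe $z$,
\[
\left|u_{t_b}(z)-\tfrac12-c_b\langle z,y_b\rangle\right|\le\frac{\eta}{10},
\qquad\text{where } c_b=\frac{a\,t_b}{2Td_0}.
\]
\end{lemma}

\begin{lemma}[Information Required by Accuracy]\label{lem:need}
Every $(\xi,1/3)$-accurate tracker has $I(Z;\Pi)=\Omega(Ld)$.
\end{lemma}

\begin{lemma}[Information Allowed by Privacy]\label{lem:allow}
We have $I(Z;\Pi)\le m(m+1)LK$, where $K=g^2\rho$ in part (a) and $K=\ln(1/\delta)$ in part (b).
\end{lemma}

\begin{remark}
A $\xi$-best response maximizes any accurate $\widehat u_t$ to within $\xi+2\eta$. So for typical $Z$, the hard sequence is a legal run of \dq{} with an oracle of that error.
\end{remark}

\section{\dqds: \dq{} with Difference Sampling}\label{sec:upper}

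We now give a tracker that nearly meets the lower bound for every $\xi$.

\begin{theorem}\label{thm:upper}
For every query class, $2\eta\le\xi\le1$ and $\beta\in(0,1)$, Algorithm~\ref{alg:ds} is a $(\xi,\beta)$-accurate tracker. It is $\rho$-zCDP with
\[
\rho=O\left(\frac{\xi\,\ln(4|\cX|T/\beta)\ln^3k}{\eta^5n^2}\cdot\log^2\frac2\xi\right).
\]
\end{theorem}

The \emph{level} of a round $t\ge1$ is the largest $j$ such that $2^j$ divides $t$, and its \emph{parent} is $t-2^j$. The tracker keeps its estimate from the parent round and adds a fresh estimate of the change since then. The change $\Delta=Q^t-Q^{t-2^j}$ is a signed measure, so each sampled query comes with a sign.

Sampling in proportion to $|\Delta(q)|$ would not be private, since $\Delta(q)$ can vanish on one dataset and not on a neighbor. We therefore add equal mass to the two signs of each query. This padding cancels in expectation. Below, $[v]_+=\max\{v,0\}$.

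\begin{algorithm}[h]
\caption{Difference sampling tracker}\label{alg:ds}
\begin{algorithmic}
\REQUIRE Dataset $D$, query class $\cQ$, parameters $\eta,\xi,\beta$.
\STATE For each $j\ge0$ with $2^j<T$, set $E_j=\tau\min\{2^j\eta,\ \xi,\ 1/(2^j\eta)\}$.
\STATE Set $\ell=\lceil\ln(4|\cX|T/\beta)\rceil$, \ $S=\sum_j\sqrt{E_j}$, \ $\Lambda_j=2\ell S/(\eta^2\sqrt{E_j})$, \ $N_{\max}=T+30000\,\ell S^2/\eta^2$.
\STATE Output $\widehat u_0\equiv1/2$ and receive $x^0$.
\FOR{$t=1$ \TO $T-1$}
\STATE Let $j$ be the level of $t$. Set $\Delta=Q^t-Q^{t-2^j}$ and $W_t=2(\|\Delta\|_1+2^j/T)$.
\STATE Draw $G_t\sim\mathcal N(0,1/(2\ell))$. Set $U_t=W_te^{1+G_t}$ and $N_t=\lceil\Lambda_jU_t^2\rceil$.
\STATE If $N_1+\dots+N_t>N_{\max}$, halt, and output $1/2$ in this and all later rounds.
\STATE Set $V_t=\max\{U_t,W_t\}$. Draw $N_t$ independent pairs $(q_i,\sigma_i)\in\cQ\times\{\pm1\}$ from
\[
P_t(q,\sigma)=\frac{[\sigma\Delta(q)]_++\tfrac12(V_t-\|\Delta\|_1)\,Q^t(q)}{V_t}.
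\]
\STATE Output $\widehat u_t=\widehat u_{t-2^j}+\dfrac{U_t}{N_t}\displaystyle\sum_{i=1}^{N_t}\sigma_iq_i$ and receive $x^t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Two lemmas drive the analysis. The first bounds the total squared movement at each level, and with it the number of draws. The second says that a draw from $P_t$ costs about as much privacy as a last-round draw in \dq{}, however small $\Delta$ is. Proofs are in Appendix~\ref{app:upper}.

\begin{lemma}[Movement Against Best Responses]\label{lem:move}
Let $t^*<T$, and suppose that $x^0,\dots,x^{t^*-1}$ are $\xi$-best responses. Then for every level $j$,
\[
\sum_{t\le t^*\text{ of level }j}\|Q^t-Q^{t-2^j}\|_1^2\le33E_j.
\]
\end{lemma}

\begin{lemma}[Difference Sampling Privacy]\label{lem:draw}
Let $\eps_0=\tau/n$. For any fixed moves, $\ln W_t$ has sensitivity at most $3\eps_0$. For any fixed moves and any fixed $U_t$, one draw from $P_t$ is $18\eps_0$-DP.
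\end{lemma}

Since $-q=(1-q)-1$, each $\widehat u_t$ is a constant plus a nonnegative weighted sum of queries. The algorithm \dqds{} passes this sum to the oracle, plays the answer as $x^t$, and finally outputs $(x^0,\dots,x^{T-1})$.

\begin{corollary}[\dqds{} Accuracy]
Let $\alpha\in(0,1)$, $\eta=\alpha/5$ and $\xi=3\eta$. Then \dqds{} makes $T=O(\log k/\alpha^2)$ oracle calls. Whatever the oracle returns, it is $\rho$-zCDP with
\[
\rho=O\left(\frac{\ln(4|\cX|T/\beta)\,\ln^3k\,\log^2(2/\alpha)}{\alpha^4n^2}\right).
\]
If the oracle has error at most $\eta$, then with probability at least $1-\beta$ the output has error at most $\alpha$ on every query.
\end{corollary}
\begin{proof}
An accurate estimate and an oracle of error $\eta$ produce a $3\eta$-best response. On the tracker's success event, induction shows that all moves are such responses. Lemma~\ref{lem:potential} then bounds the error by $4.5\eta\le\alpha$. Privacy follows from Theorem~\ref{thm:upper}.
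\end{proof}

\section{Conclusion and Future Work}

The privacy cost of following the dual dynamics is proportional to the suboptimality of the data player's responses, up to a squared logarithm. Rejection sampling is optimal when the responses are arbitrary. When they are nearly best responses, one more factor of $\alpha$ can be saved, up to that logarithmic term, and no more.

Three questions remain. First, we do not know whether the factor $\log^2(2/\xi)$ is necessary. Second, Theorem~\ref{thm:lower} concerns trackers, which must handle every admissible sequence of responses. It does not cover algorithms that choose among the admissible responses themselves or that change the dynamics. By the lower bounds for query release \citep{BUV18,LT25}, such algorithms can gain only logarithmic factors over \dqds{} on large worst-case query classes, but the exact gain is open. Third, our constants are large and we ran no experiments, so the practical value of difference sampling is untested.

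\begin{thebibliography}{99}
\small
\bibitem[Asi et~al.(2021)]{AFKT21} H. Asi, V. Feldman, T. Koren, and K. Talwar. Private stochastic convex optimization: Optimal rates in $\ell_1$ geometry. In \emph{ICML}, 2021.
\bibitem[Asi et~al.(2023)]{AFKT23} H. Asi, V. Feldman, T. Koren, and K. Talwar. Private online prediction from experts: Separations and faster rates. In \emph{COLT}, 2023.
\bibitem[Asi et~al.(2024)]{AKLT24} H. Asi, T. Koren, D. Liu, and K. Talwar. Private online learning via lazy algorithms. arXiv:2406.03620, 2024.
\bibitem[Bakry et~al.(2014)]{BGL14} D. Bakry, I. Gentil, and M. Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
\bibitem[Bun and Steinke(2016)]{BS16} M. Bun and T. Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. In \emph{TCC}, 2016.
\bibitem[Bun et~al.(2018)]{BUV18} M. Bun, J. Ullman, and S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. \emph{SIAM Journal on Computing}, 2018.
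\bibitem[Carmon et~al.(2019)]{CJST19} Y. Carmon, Y. Jin, A. Sidford, and K. Tian. Variance reduction for matrix games. In \emph{NeurIPS}, 2019.
\bibitem[Chan et~al.(2011)]{CSS11} T.-H. H. Chan, E. Shi, and D. Song. Private and continual release of statistics. \emph{ACM Transactions on Information and System Security}, 2011.
\bibitem[da~Cunha et~al.(2024)]{CHL24} A. da Cunha, M. M. H{\o}gsgaard, and K. G. Larsen. Optimal parallelization of boosting. In \emph{NeurIPS}, 2024.
\bibitem[Dwork et~al.(2006)]{DMNS06} C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. In \emph{TCC}, 2006.
\bibitem[Dwork et~al.(2010a)]{DNPR10} C. Dwork, M. Naor, T. Pitassi, and G. Rothblum. Differential privacy under continual observation. In \emph{STOC}, 2010.
\bibitem[Dwork et~al.(2010b)]{DRV10} C. Dwork, G. Rothblum, and S. Vadhan. Boosting and differential privacy. In \emph{FOCS}, 2010.
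\bibitem[Feldman et~al.(2025)]{FKL25} V. Feldman, G. Kornowski, and X. Lyu. Trade-offs in data memorization via strong data processing inequalities. In \emph{COLT}, 2025.
\bibitem[Gaboardi et~al.(2014)]{GGHRW14} M. Gaboardi, E. J. Gallego Arias, J. Hsu, A. Roth, and Z. S. Wu. Dual Query: Practical private query release for high dimensional data. In \emph{ICML}, 2014.
\bibitem[Geulen et~al.(2010)]{GVW10} S. Geulen, B. V\"ocking, and M. Winkler. Regret minimization for online buffering problems using the weighted majority algorithm. In \emph{COLT}, 2010.
\bibitem[Ghazi et~al.(2026)]{GGKKKM26} B. Ghazi, C. Guzm\'an, P. Kamath, A. Knop, R. Kumar, and P. Manurangsi. Fixed-parameter tractability of private synthetic data generation. arXiv:2606.11283, 2026.
\bibitem[Hardt et~al.(2012)]{HLM12} M. Hardt, K. Ligett, and F. McSherry. A simple and practical algorithm for differentially private data release. In \emph{NIPS}, 2012.
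\bibitem[Hardt and Rothblum(2010)]{HR10} M. Hardt and G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. In \emph{FOCS}, 2010.
\bibitem[Haris et~al.(2026)]{HCL26} T. Haris, S. Choi, and M. Laksanawisit. Fast-MWEM: Private data release in sublinear time. arXiv:2602.03732, 2026.
\bibitem[Hsu et~al.(2013)]{HRU13} J. Hsu, A. Roth, and J. Ullman. Differential privacy for the analyst via private equilibrium computation. In \emph{STOC}, 2013.
\bibitem[Lyu and Talwar(2025)]{LT25} X. Lyu and K. Talwar. Fingerprinting codes meet geometry: Improved lower bounds for private query release and adaptive data analysis. In \emph{STOC}, 2025.
\bibitem[Lyu et~al.(2024)]{LWY24} X. Lyu, H. Wu, and J. Yang. The cost of parallelizing boosting. In \emph{SODA}, 2024.
\bibitem[Nikolov et~al.(2013)]{NTZ13} A. Nikolov, K. Talwar, and L. Zhang. The geometry of differential privacy: The sparse and approximate cases. In \emph{STOC}, 2013.
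\bibitem[Steinke and Ullman(2016)]{SU16} T. Steinke and J. Ullman. Between pure and approximate differential privacy. \emph{Journal of Privacy and Confidentiality}, 2016.
\bibitem[Vietri et~al.(2020)]{VTBSW20} G. Vietri, G. Tian, M. Bun, T. Steinke, and Z. S. Wu. New oracle-efficient algorithms for private synthetic data release. In \emph{ICML}, 2020. arXiv:2007.05453.
\end{thebibliography}

\appendix

\section{Missing Proofs in Section~\ref{sec:lower}}\label{app:lower}

We first compute the scores in the hard instance, and then bound $I(Z;\Pi)$ from both sides.

\begin{proof}[Proof of Lemma~\ref{lem:scores}]
For fixed $b$, the variables $y_{b1},\dots,y_{bd_0}$ are independent and $1$-subgaussian. By subgaussian concentration and a union bound, $Z$ fails to be typical with probability at most
\[
2Ld_0\,e^{-1/(200a^2)}+2Le^{-\Omega(d_0)}.
\]
Since $L\le T$ and $a\le27\eta$, this is at most $0.1$ when $C$ is large.

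Now let $Z$ be typical. The choice of $\kappa$ gives $q_{b,i,\sigma,s}(D)=\frac12+\sigma ay_{bi}/\tau$. Put $a_t=at/T$. In round $t$, each copy of $q_{b,i,\sigma,s}$ has weight $\exp(\sigma a_ty_{bi}+sh_t(b))$, and each constant query has weight $1$. Summing over $\sigma$ and $s$, a probe $z$ has
\begin{equation}\label{eq:probe}
u_t(z)-\frac12=\sum_b\pi_t(b)B_{t,b}(z),\qquad
B_{t,b}(z)=\frac1{2d_0}\sum_iz_i\sinh(a_ty_{bi}),
\end{equation}
where
\[
\pi_t(b)=\frac{d_0\cosh h_t(b)}{\omega+\sum_{b',i}\cosh h_t(b')\cosh(a_ty_{b'i})}
\]
and $\omega\in[0,Ld_0]$ accounts for the constant queries. Note that $\sum_b\pi_t(b)\le1$.

For $|v|\le1/10$ we have $|\sinh v-v|\le|v|/100$ and $\cosh v\le1.01$. Hence
\[
|B_{t,b}(z)|\le1.01^2\,a\mu/2\le1.54\eta\le0.77\xi.
\]
Every probe thus has score within $0.77\xi$ of $1/2$. The same is true of a data record $(j,z)$, for which term $b$ of \eqref{eq:probe} is multiplied by $\kappa M_{bj}\in[-1,1]$. Steering and neutral records have score within $\xi/20$ of $1/2$. So each move is within $0.82\xi$ of the best score.

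At time $t_b$ the heights are $h^{(b)}$, and
\[
\sum_{b'\ne b}\cosh h^{(b)}(b')\le\frac{2e^{H-10}}{1-e^{-10}}\le0.001\cosh H.
\]
Also $L\le0.001\cosh H$, since $H\ge100L$. Therefore $\pi_{t_b}(b)\ge0.98$, and the sum in \eqref{eq:probe} differs from $B_{t_b,b}(z)$ by at most $2\cdot0.02\cdot1.54\eta$. Replacing $\sinh$ by the identity turns $B_{t_b,b}(z)$ into $c_b\langle z,y_b\rangle$ and changes it by at most $0.016\eta$. The two errors total less than $\eta/10$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:need}]
The scores depend on the dataset only through $Z$. For a fixed transcript $\Pi$, let $\cA=\cA(\Pi)$ be the set of typical matrices $Z$ for which all its estimates are within $\eta$ of the true scores. Put $N=Ld_0$. We show that $\cA$ has small probability because it is far from $-\cA$.

Take $Z,Z'\in\cA$, possibly equal, with corresponding matrices $y,y'$. Lemma~\ref{lem:scores} gives $c_b\langle z,y_b-y_b'\rangle\le2.2\eta$ for every $z\in\{\pm1\}^{d_0}$. Thus $c_b\|y_b-y_b'\|_1\le2.2\eta$. Typicality and $t_b\ge0.9T$ give $c_b\|y_b\|_1\ge0.9\cdot0.99\cdot1.5\eta\ge1.3\eta$. Therefore
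\[
c_b\|y_b+y_b'\|_1\ge2c_b\|y_b\|_1-c_b\|y_b-y_b'\|_1\ge0.4\eta.
\]
As $c_b\le14\eta/d_0$, we get $\|y_b+y_b'\|_1\ge d_0/35$, and so $\|y_b+y'_b\|_2^2\ge d_0/1225$. Summing over $b$ and using the orthogonality of $M/\sqrt L$,
\[
\|Z+Z'\|_F^2=\|y+y'\|_F^2\ge N/1225.
\]
The entries of $Z+Z'$ lie in $[-2,2]$, so $Z$ and $-Z'$ differ in at least $N/5000$ entries.

Suppose that $\cA$ is nonempty. Let $\widetilde Z$ be a fresh copy of $Z$, and let $F$ be its Hamming distance to $\cA$. If $\widetilde Z\in\cA$ then $F=0$, and if $\widetilde Z\in-\cA$ then $F\ge N/5000$. These two events have equal probability by symmetry, and one of them forces $F$ to deviate from its mean by at least $N/10^4$ in a fixed direction. The entries of $\widetilde Z$ are independent, so McDiarmid's inequality gives
\[
\Pr[\widetilde Z\in\cA]\le\exp(-2N/10^8).
\]

This bounds the probability of the event $Z\in\cA(\Pi)$ under the product of the marginal laws of $Z$ and $\Pi$. Under their joint law, Lemma~\ref{lem:scores} and accuracy give it probability at least $0.9\cdot\frac23>\frac12$. Data processing for the KL divergence yields $I(Z;\Pi)\ge N/10^8-\ln2$. This is $\Omega(Ld)$ when $C$ is large.
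\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:allow}]
First fix all the sign vectors $z_j^l$ except one, which we call $z$. We claim that $I(z;\Pi)\le K$ for every distribution of $z$. Let $P_z$ be the law of the transcript, and let $P_*$ be this law for one fixed value of $z$. Changing $z$ changes at most $g$ records.

In part (a), Lemma~\ref{lem:facts} gives $I(z;\Pi)\le\max_z\KL(P_z\|P_*)\le g^2\rho$.

In part (b), $P_z$ and $P_*$ satisfy the DP inequality with parameters $g\eps\le\frac13\ln(1/\delta)$ and
\[
\delta'=ge^{g\eps}\delta\le\frac{\ln(1/\delta)}{3\eps}\,\delta^{2/3}\le\frac{\delta^{1/3}}{\eps}\le\frac1d.
\]
The measure $\min\{P_z,e^{g\eps}P_*\}$ has mass at least $1-\delta'$. So we can write $P_z=(1-\delta')P_z'+\delta'P_z''$, where $P_z'$ and $P_z''$ are probability measures and $P_z'\le e^{g\eps}P_*/(1-\delta')$. The choice of component is independent of $z$, and revealing it can only increase the information. Thus
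\[
I(z;\Pi)\le(1-\delta')\big(g\eps-\ln(1-\delta')\big)+\delta'd_0\ln2
\le g\eps+\delta'(1+d_0)\le\tfrac13\ln(1/\delta)+1\le K.
\]

Now let $X=(X^1,\dots,X^m)$. Given $\theta$, its $mL$ rows are independent, and each affects $\Pi$ only through its signs. By the chain rule and the claim,
\[
I(X;\Pi\mid\theta)\le\sum_{j,l}I\big(X_j^l;\Pi\mid\theta,\text{ all other rows}\big)\le mLK.
\]
The mean $\bar X=\frac1m\sum_lX^l$ is sufficient for $\theta$, so $\theta\to\bar X\to\Pi$ is a Markov chain. Corresponding entries of $\theta$ and $\bar X$ have squared correlation $m/(m+1)$. By Lemma~\ref{lem:sdpi} and $I(\bar X;\Pi)\le I(X;\Pi)$,
\[
I(X;\Pi)=I(\theta;\Pi)+I(X;\Pi\mid\theta)\le\frac m{m+1}I(X;\Pi)+mLK.
\]
The left side is finite, because the dataset takes finitely many values. Rearranging gives $I(Z;\Pi)\le I(X;\Pi)\le m(m+1)LK$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
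Lemmas~\ref{lem:need} and~\ref{lem:allow} give $m^2K=\Omega(d)$. Since $L=\Omega(\xi\tau)$ and $\tau\ge\ln k/\eta$,
\begin{equation}\label{eq:r}
r_0^2=O\left(\frac{\eta^2n^2}{\xi\tau^3}\right)=O\left(\frac{\eta^5n^2}{\xi\ln^3k}\right).
\end{equation}

In part (a), $m=1$ and $K=\lceil r_0\rceil^2\rho$. Hence $\rho=\Omega(d\min\{1,r_0^{-2}\})$, and \eqref{eq:r} gives the claim.

In part (b), $K=\ln(1/\delta)\le d/C$, which forces $m\ge2$ when $C$ is large. Hence $m\le2r_0/g$. Since $g\ge\ln(1/\delta)/(6\eps)$, we obtain $r_0^2=\Omega(g^2d/K)=\Omega(d\ln(1/\delta)/\eps^2)$. Comparing with \eqref{eq:r} gives the claim.

The argument used only the fixed sequence of moves defined in Section~\ref{sec:lower}.
\end{proof}

\section{\dqds: \dq{} with Difference Sampling}\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lem:draw}]
Fix the moves and neighbors $D,D'$. Move the vector of query values at constant speed, in unit time, from its value on $D$ to its value on $D'$. Its velocity is $f/n$ for some $f\in[-1,1]^{\cQ}$. All quantities below are Lipschitz along this segment, and a dot denotes the derivative, which exists almost everywhere.

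Write $s=t-2^j$, $\gamma=2^j/T$ and $\nu=\|\Delta\|_1$, and drop the subscript $t$ from $U,V,W$. For every round $r$,
\[
\dot Q^r(q)=\frac{\eta r}{n}\,Q^r(q)\big(f(q)-\langle Q^r,f\rangle\big).
\]
In particular $|\dot Q^t(q)|\le2\eps_0Q^t(q)$. Subtracting the formulas for $t$ and $s$,
\[
\dot\Delta(q)=\eps_0\gamma\,Q^t(q)\big(f(q)-\langle Q^t,f\rangle\big)
+\frac{\eta s}{n}\Big(\Delta(q)\big(f(q)-\langle Q^s,f\rangle\big)-Q^t(q)\langle\Delta,f\rangle\Big).
\]
It follows that
\begin{equation}\label{eq:dot}
|\dot\Delta(q)|\le\eps_0\big(2|\Delta(q)|+(2\gamma+\nu)Q^t(q)\big).
\end{equation}
Summing over $q$ gives $|\dot\nu|\le\eps_0(3\nu+2\gamma)\le\frac32\eps_0W$. Therefore $|\dot W|\le3\eps_0W$, which proves the first claim.

Now fix $U$. Then $|\dot V|\le3\eps_0V$. Put $R=V-\nu$. Since $\nu\le W/2$, we have $R\ge V/2\ge W/2$, and so $|\dot R|\le\frac92\eps_0V\le9\eps_0R$. The numerator of $P_t(q,\sigma)$ is $F_1+F_2$, where
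\[
F_1=[\sigma\Delta(q)]_+,\qquad F_2=RQ^t(q)/2>0.
\]
By \eqref{eq:dot} and $2\gamma+\nu\le W\le2R$, we have $|\dot F_1|\le\eps_0(2F_1+4F_2)$ almost everywhere. Also $|\dot F_2|\le11\eps_0F_2$. So the logarithmic derivative of the numerator is at most $15\eps_0$ in absolute value, and that of $P_t(q,\sigma)$ is at most $18\eps_0$. Integrating along the segment proves the second claim.
\end{proof}

\begin{proof}[Proof of Privacy for Theorem~\ref{thm:upper}]
The number $\ln U_t-1$ can be generated as the average of $\ell$ independent releases of $\ln W_t$, each with Gaussian noise of variance $1/2$. By Lemmas~\ref{lem:facts} and~\ref{lem:draw}, each such release is $9\eps_0^2$-zCDP, and each draw from $P_t$ is $162\eps_0^2$-zCDP.

The sample sizes, the decision to halt and the estimates are functions of these releases and draws. So are the moves, once the data player's coins are fixed. Every run makes at most $\ell T+N_{\max}$ releases and draws, and shorter runs can be padded with empty steps. Adaptive composition gives
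\[
\rho\le162\,\eps_0^2\,(\ell T+N_{\max}).
\]

At most $2\log_2(1/\xi)+1$ levels have $\xi\le2^j\eta\le1/\xi$, and each contributes $\sqrt{\tau\xi}$ to $S$. On either side of this range the contributions are smaller and decrease geometrically. Hence $S^2=O(\tau\xi\log^2(2/\xi))$. Also $T=\tau/\eta\le\tau\xi/\eta^2$. Therefore
\[
\rho=O\left(\frac{\tau^2}{n^2}\cdot\frac{\ell\,\tau\xi\log^2(2/\xi)}{\eta^2}\right),
\]
and substituting $\tau=O(\ln k/\eta)$ gives the stated bound.
\end{proof}

\subsection*{Accuracy}

The movement bound rests on one observation. Every record played after round $r$ was already available in round $r$. If no record had a large advantage $w_r$ then, the later moves cannot carry the distribution far from $Q^r$ in a short time.

\begin{proof}[Proof of Lemma~\ref{lem:move}]
Put $m=2^j$. There are at most $T/m$ rounds of level $j$. For $r\le t\le t^*$,
\begin{equation}\label{eq:kl}
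\KL(Q^r\|Q^t)=\Phi_t-\Phi_r-\eta\sum_{i=r}^{t-1}A(x^i,Q^r).
\end{equation}
We prove one bound for each term of the minimum that defines $E_j$.

First, Hoeffding's lemma bounds \eqref{eq:kl} by $(t-r)^2\eta^2/2$. By Pinsker's inequality, the sum in the lemma is at most $(T/m)(m\eta)^2=\tau m\eta$.

Second, each distance is at most $2$, so the sum is at most $4T/m=4\tau/(m\eta)$.

For the third bound, let $\xi'=\xi+\eta/2\le\frac54\xi$. Lemma~\ref{lem:potential} gives $\Phi_t-\Phi_r\le\eta(t-r)\xi'$. By the definition of $w_r$, every record $x$ has $A(x,Q^r)\ge-w_r$. So \eqref{eq:kl} and Pinsker's inequality yield
\begin{equation}\label{eq:diffuse}
\|Q^t-Q^r\|_1^2\le2\eta(t-r)(\xi'+w_r).
\end{equation}
Summing the inequality of Lemma~\ref{lem:potential} and using $\Phi_{t^*}\ge0$ gives
\begin{equation}\label{eq:w}
\sum_{r<t^*}w_r\le\xi'T.
\end{equation}

Consider a round $t\le t^*$ of level $j$, with parent $s=t-m$. If $s=0$, then \eqref{eq:diffuse} and $w_0=0$ bound its term by $2\tau\xi'$. Otherwise $s$ is a positive multiple of $2m$. For each $r\in\{s-m+1,\dots,s\}$, \eqref{eq:diffuse} gives
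\[
\|Q^t-Q^s\|_1^2\le2\|Q^t-Q^r\|_1^2+2\|Q^s-Q^r\|_1^2\le12m\eta(\xi'+w_r).
\]
Averaging over these $m$ values of $r$,
\[
\|Q^t-Q^s\|_1^2\le12\eta\sum_{r=s-m+1}^{s}(\xi'+w_r).
\]
For different rounds of level $j$, these ranges of $r$ are disjoint and lie below $t^*$. By \eqref{eq:w}, the whole sum is at most $2\tau\xi'+24\tau\xi'\le33\tau\xi$.
\end{proof}

\begin{proof}[Proof of Accuracy for Theorem~\ref{thm:upper}]
Fix $D$ and a data player, which may be adaptive. For a round $t$ of level $j$ in which sampling takes place, define
\[
e_t(x)=\frac{U_t}{N_t}\sum_{i=1}^{N_t}\sigma_iq_i(x)-\frac{U_t}{V_t}\big(u_t(x)-u_{t-2^j}(x)\big).
\]
In all other rounds set $e_t=0$. Condition on everything before the pairs of round $t$ are drawn, including $U_t$. The padding has equal mass on the two signs, so
\[
\E[\sigma_iq_i(x)]=\frac1{V_t}\sum_q\Delta(q)q(x)=\frac{u_t(x)-u_{t-2^j}(x)}{V_t}.
\]
Thus $e_t(x)$ has conditional mean zero. By Hoeffding's lemma, for every real $\lambda$ the conditional expectation of $e^{\lambda e_t(x)}$ is at most $\exp(\lambda^2U_t^2/(2N_t))\le\exp(\lambda^2/(2\Lambda_j))$.

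Let $\mathcal P(t)$ consist of $t$, its parent, its parent's parent, and so on, excluding $0$. This set is not random and has at most one round of each level. Since $\sum_j1/\Lambda_j=\eta^2/(2\ell)$, iterated conditioning and the Chernoff bound give
\[
\Pr\Big[\Big|\sum_{r\in\mathcal P(t)}e_r(x)\Big|>\eta\Big]\le2e^{-\ell}.
\]
Also $\Pr[|G_t|>1]\le2e^{-\ell}$. By a union bound, with probability at least $1-4|\cX|Te^{-\ell}\ge1-\beta$, none of these events occurs for any $t$ or $x$. Assume this from now on. Then $W_t\le U_t\le e^2W_t$ whenever $U_t$ is defined, and so $V_t=U_t$.

Suppose that $x^0,\dots,x^{t^*-1}$ are $\xi$-best responses. We check that the tracker does not halt by round $t^*$. Since $\tau\ge\tau\xi\ge2\ln2>1$, we have $2^j/T\le E_j$. The terms $(2^j/T)^2$ therefore sum to at most $E_j$ over the rounds of level $j$. With Lemma~\ref{lem:move}, the rounds $t\le t^*$ of level $j$ in which $U_t$ is defined satisfy
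\[
\sum_tU_t^2\le8e^4(33E_j+E_j)\le15000E_j.
\]
So the number of draws requested up to round $t^*$ is at most $T+15000\sum_j\Lambda_jE_j=N_{\max}$, and no halt occurs.

Finally, closure under negation gives $u_0\equiv1/2=\widehat u_0$. Telescoping along $\mathcal P(t^*)$, we obtain for every $x$
\[
|\widehat u_{t^*}(x)-u_{t^*}(x)|=\Big|\sum_{r\in\mathcal P(t^*)}e_r(x)\Big|\le\eta.\qedhere
\]
\end{proof}

\end{document}
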